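# HOW MUCH CAN COMMON INPUT DATA HURT THE MOST PROBABLE BEST? THE NORMAL CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The most probable best is the solution with the largest posterior probability of being optimal. It has been suggested that this probability rises when a common input model makes the solutions' conditional means positively correlated. We examine this suggestion for jointly normal conditional means with nonnegative correlations. Let $p$ be the probability that a given solution is the best, and let $q$ be the same probability for independent means with the same marginals. For any number of solutions and any means and variances, we prove that $p\ge 2\sqrt q-1$ whenever $q\ge0.99$, and that this bound is best possible. No loss occurs if the competitors' standard deviations are below a critical multiple of the given solution's, and this multiple is asymptotic to $1/(1-q)$ as $q\to1$. For equal variances and $q>1/2$, the inequality $p\ge q$ is guaranteed exactly when $q$ is at least an explicit constant, about $0.653$.

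## 1 INTRODUCTION

The solutions in a ranking and selection problem often share an input model fitted to one data set. An error in that model moves all their means at once, which Song and Nelson (2019) call the common input data (CID) effect. Kim et al. (2021) build on this effect to define the *most probable best* (MPB). They remark, in their Section 3, that positive CID correlation sharpens pairwise comparisons and thereby raises the posterior probability that the MPB is optimal. Later work studies how to learn the MPB (Kim et al. 2022) and how fast this probability approaches one as data accumulate (Kim and Song 2022). To our knowledge, the remark itself has not been examined.

The remark is correct for two solutions with jointly normal means. With more solutions, two effects compete. Correlation makes each pairwise defeat less likely, but it can also make defeats by different competitors mutually exclusive.

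The available tools fall into three groups, and none weighs these effects against each other. The first comes from common random numbers. Clark and Yang (1986) use Bonferroni's inequality, which can be vacuous for many solutions, while Nelson and Matejcik (1995) and Chen (2001) obtain better guarantees under further conditions on the covariances. The second consists of the classical Gaussian comparisons. The inequality of Slepian (1962) would require the correlations among the pairwise *differences* to increase, and positive correlation among the solutions can decrease them. The Sudakov–Fernique inequality (Vitale 2000) compares only expected maxima. The third group is recent. Fogarty (2026) compares tails under the positive semidefinite ordering, which the covariances of the differences need not satisfy. Mulgund (2026a, 2026b) treats maxima with unit variances and a common threshold.

In this work, the conditional means are jointly normal with nonnegative correlations, and the number of solutions and their expected values are arbitrary. With $p$ and $q$ as in the abstract, we obtain three results.

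- If $q\ge0.99$, the worst case over all variances and correlations is exactly $2\sqrt q-1$. The remark can therefore fail however close $q$ is to one, but the largest loss is then about $(1-q)^2/4$ (Theorem 2).
- The remark holds whenever the ratios of standard deviations are below a critical value, which is asymptotic to $1/(1-q)$ as $q\to1$ (Theorem 1).
- For equal variances and $q>1/2$, the remark holds in every configuration if and only if $q\ge q_\star\approx0.653$ (Theorem 3). This proof uses eight numerically evaluated one-dimensional integrals.

Our method examines a least favorable correlation matrix and uses the inequality of Ehrhard (1983) to replace all competitors but one by a single half-space. Mulgund (2026b) also combines first-order conditions at an extremal covariance with a tangent inequality, for a different comparison.

Section 2 collects Gaussian facts, and Section 3 formulates the problem. Sections 4–6 prove the three theorems, and Section 7 gives the examples that establish their sharpness.

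## 2 PRELIMINARIES

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $h=\phi/\Phi$. We have $\phi(u)/\bar\Phi(u)\le u+1/u$ for $u>0$. The function $h$ is convex, and $-h'(t)=h(t)(t+h(t))\in(0,1)$ (Sampford 1953). Thus $t+h(t)$ increases from $0$ to $\infty$.

For $x>0$, let $\nu(x)$ be the unique root of $\nu=h(x-\nu)$. Then $y<h(x-y)$ if and only if $y<\nu(x)$. If $t+h(t)=x$, then $\nu(x)=h(t)$ and $x\nu(x)=-h'(t)$. Hence $\nu$ decreases from $\infty$ to $0$, the product $x\nu(x)$ decreases to $0$, and

$$0<x_0\le x\le t+h(t)\quad\Longrightarrow\quad xh(t)\le x_0\nu(x_0).\tag{1}$$

Let $F$ be the distribution function of a nonsingular normal vector with covariance $C$. We use four standard facts.

- **(F1)** Raising off-diagonal entries of $C$ does not decrease $F$ (Slepian 1962).
- **(F2)** The derivative of $F$ in the direction $\dot C$ is $\frac12\sum_{j,l}\dot C_{jl}\partial_j\partial_lF$ (Plackett 1954).
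- **(F3)** $\Phi^{-1}\circ F$ is concave (Ehrhard 1983).
- **(F4)** Shifting the mean by $d$ changes $\Phi^{-1}$ of the probability of any event by at most $(d^\top C^{-1}d)^{1/2}$, by the Neyman–Pearson lemma.

**Lemma 1** Let $(U,D)$ be a centered nonsingular normal vector with $U$ standard normal. Fix a vector $a$ and a number $b$. Let $f$ and $g$ be the value and gradient at $a$ of $\Phi^{-1}(\mathrm P(D\le\cdot\mid U=b))$, and put

$$\Lambda=\sum_lg_l>0,\qquad N=\sum_lg_lD_l,\qquad\kappa=\mathrm{Cov}(N,U),\qquad x=f+\kappa b.$$

Then $\mathrm{Var}(N\mid U)\le1$, and for all real $t$,

$$\mathrm P(D\le a-t\mathbf 1)\le\Phi\left(\frac{x-\Lambda t}{\sqrt{1+\kappa^2}}\right).\tag{2}$$

*Proof.* Let $\Gamma=\mathrm{Cov}(D\mid U)$. Applying (F4) to small multiples of $\Gamma g$ gives $g^\top\Gamma g\le(g^\top\Gamma g)^{1/2}$, which is the first claim. Changing the condition from $U=b$ to $U=u$ shifts $D$ by $(u-b)\mathrm{Cov}(D,U)$. So (F3) gives $\mathrm P(D\le a-t\mathbf1\mid U=u)\le\Phi(x-\Lambda t-\kappa u)$. Integrate over $u$. ∎

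In particular,

$$\mathrm P(D\le a)\ge\Phi(z)\ \Rightarrow\ x\ge z\sqrt{1+\kappa^2},\qquad\mathrm P(D\le a-m\mathbf1)\ge\tfrac12\ \Rightarrow\ \Lambda m\le x.\tag{3}$$

## 3 PROBLEM FORMULATION

Let $y_0(\theta),\dots,y_n(\theta)$ be the conditional means of $k=n+1$ solutions given the input parameter $\theta$, with smaller values preferred. Throughout, we assume that they are jointly normal under the posterior, with positive variances and nonnegative correlations. Normality holds when the posterior is normal and the means are affine in $\theta$.

Rescale so that $\mathrm{Var}(y_0)=1$. For each competitor $j\ge1$, define

$$Z=\mathrm Ey_0-y_0,\qquad X_j=\mathrm Ey_j-y_j,\qquad D_j=X_j-Z,\qquad a_j=\mathrm Ey_j-\mathrm Ey_0.$$

Write $v_j=\sigma_j^2=\mathrm{Var}(X_j)$, $\beta_j=\mathrm{Cov}(X_j,Z)\ge0$ and $\Sigma_{jl}=\mathrm{Cov}(X_j,X_l)\ge0$. Then

$$C_{jl}:=\mathrm{Cov}(D_j,D_l)=1-\beta_j-\beta_l+\Sigma_{jl}.$$

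Solution 0 is at least as good as every competitor in a set $S$ on the event $E_S=\{D_l\le a_l,\ l\in S\}$. Let $p_S=\mathrm P(E_S)$, and let $q_S$ be the same probability when $Z,X_1,\dots,X_n$ are independent. We drop the subscript when $S$ contains all competitors.

If $q>1/2$, solution 0 is the MPB under independence, and it remains the MPB under correlation if $p>1/2$. The remark of Kim et al. (2021) then reads $p\ge q$. Note that $q\ge\Phi(z)$ implies $a_j\ge z\sqrt{1+v_j}$ for all $j$. For $n=1$ and $q>1/2$, we have $p\ge q$ because $C_{11}\le1+v_1$.

The event $E_S$ is closed, so $p$ is upper semicontinuous in the covariance. In proving lower bounds on $p$, we may therefore assume nonsingularity.

**Proposition 1** For any $a$, we have $1-p\le2(1-q)$. Moreover, if $q_S\ge\Phi(z)$ with $z>0.675$, then $\mathrm P(D_S\le a_S-(z-0.675)\mathbf1)\ge1/2$.

*Proof.* Write $X_l=\beta_lZ+W_l$ with $W$ independent of $Z$. Given $W$, the variable $\max_l(X_l-a_l)$ is a nondecreasing function $\mu(Z)$. Let $Z'$ be an independent standard normal. If $Z'<Z$ and either $\mu(Z)>Z$ or $\mu(Z')>Z'$, then $\mu(Z)>Z'$. By the symmetry between $Z$ and $Z'$, we get $\mathrm P(\mu(Z)>Z')\ge(1-p)/2$. By (F1), the left side is at most $1-q$.

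Lowering all $a_l$ by $z-0.675$ amounts to shifting $Z$. By (F4), the probability under independence stays at least $\Phi(0.675)>3/4$. Now apply the first claim. ∎

## 4 LEAST FAVORABLE CORRELATIONS

Let $\mathscr R_\epsilon$ be the compact set of correlation matrices with nonnegative entries and all eigenvalues at least $\epsilon>0$. If $p<q$ for some nonsingular matrix, then $p<q$ at a minimizer of $p$ over some $\mathscr R_\epsilon$. The next lemma describes such a minimizer.

**Lemma 2** Suppose that $q>1/2$ and that $p<q$ at a minimizer over $\mathscr R_\epsilon$. Let $j$ maximize $\beta_j$, and let $S$ contain the other competitors. Apply Lemma 1 to $D_S$ with $U=D_j/\sqrt{C_{jj}}$ and $b=a_j/\sqrt{C_{jj}}$. Then, for some $w\in(0,v_j]$,

$$a_j\le\Lambda w\,h(f)\qquad\text{and}\qquad x\le f+h(f).\tag{4}$$

If $v_j=1$, then also $\kappa b\le\Lambda a_j/(2w)$.

*Proof.* Since $p<q$, the set $S$ is nonempty, and $\beta_j>0$ by (F1). Abbreviate $a=a_j$, $v=v_j$, $\beta=\beta_j$ and $C=C_{jj}$. Let $\tilde\beta$, $\tilde\Sigma$ and $\tilde C$ be the averages of $\beta_l$, $\Sigma_{jl}$ and $C_{jl}$ over $l\in S$, with weights $g_l/\Lambda$.

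Multiply every covariance between $X_j$ and another variable by $t\in[0,1]$. The correlation matrix stays in $\mathscr R_\epsilon$, so the derivative $\dot p$ at $t=1$ is nonpositive. Differentiating $\partial_jp=C^{-1/2}\phi(b)\,\mathrm P(E_S\mid D_j=a)$ with respect to the thresholds gives

$$\partial_l\partial_jp=h(f)g_l\,\partial_jp,\qquad\partial_j^2p=-\frac{a+h(f)\Lambda\tilde C}{C}\,\partial_jp.$$

By (F2),

$$\dot p=-\beta\,\partial_j^2p+\sum_{l\in S}(\Sigma_{jl}-\beta)\partial_l\partial_jp=\frac{\beta\,\partial_jp}{C}\big(a-\Lambda w\,h(f)\big),\qquad w:=C-\tilde C-\frac{C\tilde\Sigma}{\beta}.$$

This proves the first inequality in (4) and shows that $w>0$. Since $\tilde\beta\le\beta$, we also have $w\le C-\tilde C=v-\beta+\tilde\beta-\tilde\Sigma\le v$.

Next, $\kappa b=\Lambda\tilde Ca/C$. The remaining claims are immediate if $\tilde C\le0$, so let $\tilde C>0$. Put $V=(v-\beta)Z+(1-\beta)X_j$. Direct expansion gives

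$$\mathrm{Cov}(V,D_j)=0,\qquad\mathrm{Var}(V)=C(v-\beta^2),\qquad-\mathrm{Cov}(V,N)=\Lambda(\beta w+v\tilde C).$$

As $\mathrm{Var}(N\mid U)\le1$, the Cauchy–Schwarz inequality yields $\Lambda^2(\beta w+v\tilde C)^2\le Cv$. From $\tilde C\ge\max(1-2\beta,0)$ and $0<w\le v$, we get $v\tilde C\ge(1-2\beta)w$. Hence

$$(\beta w+v\tilde C)^2-vw\tilde C=v\tilde C\big(v\tilde C-(1-2\beta)w\big)+\beta^2w^2\ge0.$$

It follows that $\Lambda^2w\tilde C\le C$, and so $\kappa b\le\Lambda^2w\tilde Ch(f)/C\le h(f)$. This is the second inequality in (4). Finally, if $v=1$, then $w\tilde C/C\le(C-\tilde C)\tilde C/C\le C/4\le1/2$. ∎

We call $s_j=a_j/v_j$ the *slope* of competitor $j$. For $z>0.675$, define $\tau(z)=z\nu(z)/(z-0.675)$.

**Proposition 2** If $q\ge\Phi(z)$ with $z>0.675$, and $s_j>\tau(z)$ for every $j$, then $p\ge q$.

*Proof.* Use induction on $n$. If the claim fails, apply Lemma 2. The induction hypothesis gives $p_S\ge q_S\ge\Phi(z)$. By (3) and Proposition 1, $x\ge z$ and $\Lambda\le x/(z-0.675)$. Then (4) and (1) give

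$$s_j\le\Lambda h(f)\le\frac{xh(f)}{z-0.675}\le\tau(z),$$

a contradiction. ∎

Let $\sigma^*(q)$ be the supremum of all $\sigma$ such that $p\ge q$ in every configuration with the given $q$ and with $\max_j\sigma_j\le\sigma$.

**Theorem 1** If $z=\Phi^{-1}(q)>0.675$ and $\max_j\sigma_j\le(z-0.675)/\nu(z)$, then $p\ge q$. Moreover, $(1-q)\sigma^*(q)\to1$ as $q\to1$.

*Proof.* We have $s_j>z/\sigma_j\ge\tau(z)$, so Proposition 2 applies. Since $z\nu(z)\to0$, we have $\nu(z)\sim\phi(z)\sim z(1-q)$. Hence $\liminf(1-q)\sigma^*(q)\ge1$. Example 2 in Section 7 gives the reverse inequality. ∎

At $q=0.90$, $0.95$ and $0.99$, the theorem allows ratios of standard deviations up to $2$, $7$ and $57$, for any number of solutions.

## 5 THE WORST-CASE LOSS

Only competitors with small slopes escape Proposition 2. The next two lemmas bound the effect of adding one competitor $j\notin S$, first under correlation and then under independence.

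**Lemma 3** Let $z\ge1$ and $m>0$. Suppose that $p_S\ge\Phi(z)$ and $\mathrm P(D_S\le a_S-m\mathbf1)\ge1/2$. If $h(z)(1+\beta_jz/m)\le\omega\le a_j$, then

$$\mathrm P(D_j>a_j\mid E_S)\le\bar\Phi\big((a_j-\omega)/\sqrt{C_{jj}}\big).$$

*Proof.* The claim is clear for empty $S$. Otherwise let $U=D_j/\sqrt{C_{jj}}$ and $b=a_j/\sqrt{C_{jj}}$. For $0<t<1$, put $U_t=tU+\sqrt{1-t^2}\,W$, where $W$ is an independent standard normal. Apply Lemma 1 to $(U_t,D_S)$. By (F2),

$$\frac{d}{dt}\mathrm P(U_t>b,E_S)=-\phi(b)\phi(f)\,\mathrm{Cov}(U,N).$$

This is positive only if $\kappa<0$. In that case, (3) gives $f\ge x\ge z\sqrt{1+\kappa^2}$ and $\Lambda\le f/m$. Since $\mathrm{Var}(N)\le1+\kappa^2$ and $\mathrm{Cov}(X_j,D_l)\ge-\beta_j$,

$$-\mathrm{Cov}(D_j,N)=\mathrm{Cov}(Z,N)-\mathrm{Cov}(X_j,N)\le f/z+\beta_jf/m.$$

Also, $f\phi(f)\le z\phi(z)$. Integrating over $t$ and dividing by $p_S$ gives

$$\mathrm P(D_j>a_j\mid E_S)\le\bar\Phi(b)+\omega\phi(b)/\sqrt{C_{jj}}.$$

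The convexity of $\bar\Phi$ on $[0,\infty)$ completes the proof. ∎

**Lemma 4** If $q_S\ge\Phi(z)$ and $a_j\ge z$, then $1-q_{S\cup\{j\}}/q_S\ge\bar\Phi((a_j+h(z))/\sigma_j)$.

*Proof.* The left side is $\mathrm E[\bar\Phi((a_j+Z)/\sigma_j)\mid E_S]$, computed under independence. Given $E_S$, the density of $Z$ is at most $\phi/\Phi(z)$. So $Z$ is stochastically smaller than a standard normal truncated to $[-z,\infty)$, whose mean is $h(z)$. The integrand is decreasing, and it is convex on $[-z,\infty)$. Apply Jensen's inequality. ∎

**Theorem 2** If $q\ge0.99$, then

$$p\ge2\sqrt q-1.$$

For each such $q$, the right side is the infimum of $p$ over all configurations, and three solutions suffice to approach it.

*Proof.* Sharpness is shown in Example 1. We prove the inequality by induction on $n$, the case $n=1$ being clear.

*Step 1: preparation.* Define $z$ by $\Phi(z)=2\sqrt q-1\le q$, and put $\eta=h(z)$. Then $z>2.32$, and

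$$\eta<0.028,\quad z\eta<0.064,\quad\frac z{z-0.675}<1.42,\quad\tau(z)<1.52\,\eta,\quad\eta^2<0.074\,\bar\Phi(z).$$

Each bound is checked at $z=2.32$ and extends by monotonicity. For the fourth, use $\nu(z)\le\eta\exp\{\nu(z)(z+\eta)\}$, which follows from $(\log h)'(t)=-(t+h(t))$.

Let $A=\{j:s_j\le\tau(z)\}$, and put $\chi_j=\beta_js_j$. For $j\in A$, we have $z\sigma_j<a_j\le\tau(z)v_j$. Hence $\sigma_j>54$ and $a_j>54z>125$.

We record two estimates for $j\in A$. Log-concavity of $\bar\Phi$ and the bound $\phi(u)/\bar\Phi(u)\le u+1/u$ give, for $0<\eta'\le\eta$ and $t\ge0$,

$$\bar\Phi\Big(\frac{a_j+\eta'-t}{\sigma_j}\Big)\le e^{1.19s_jt}\,\bar\Phi\Big(\frac{a_j+\eta'}{\sigma_j}\Big).\tag{5}$$

The inequality $(1-u)^{-1/2}\ge1+u/2$, applied with $u=(2\beta_j-1)/v_j$, gives for $0\le\omega\le0.01a_j$,

$$\frac{a_j-\omega}{\sqrt{C_{jj}}}\ge\frac{a_j-\omega-s_j/2+0.99\chi_j}{\sigma_j}.\tag{6}$$

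*Step 2: some $j\in A$ has $\chi_j\le3\eta$.* We show that this competitor can be removed. Let $S$ contain all the others, and put $r=\sqrt{q_S}$. Define $z_1\ge z$ by $\Phi(z_1)=2r-1$, so that $p_S,q_S\ge\Phi(z_1)$ by induction. Set

$$\gamma=\tfrac12\big(1+\bar\Phi(z_1)/\bar\Phi(z)\big)\in[\tfrac12,1].$$

Since $\phi(z)-\phi(z_1)\ge z(\bar\Phi(z)-\bar\Phi(z_1))$ and $z\bar\Phi(z)\ge\phi(z)/2$, we have $h(z_1)\le\gamma\eta$. Choose $z'\in[z,z_1]$ with $h(z')=\eta':=\gamma\eta$. As $(\log h)'\le-z$ on $[z,\infty)$, we have $z'\le z+1\le a_j$.

Apply Lemmas 3 and 4 at level $z'$, with $m=z'-0.675$ from Proposition 1 and $\omega=\eta'(1+1.42\beta_j)$. Here $\omega\le0.01a_j$, because $\beta_j/a_j\le\chi_j/z^2$. Together with (5) and (6), the lemmas give

$$\rho:=\mathrm P(D_j>a_j\mid E_S)\le(1-q/q_S)\exp\{1.19\max(K,0)\},$$

where

$$K=2\eta's_j+s_j^2/2+\chi_j(1.42\eta'-0.99s_j).$$

The quantity $K$ is convex in $s_j\in[0,1.52\eta]$ and affine in $\chi_j\in[0,3\eta]$. Checking the four corners and using $\gamma\ge1/2$ gives $K\le5.36\gamma\eta^2$. The exponent is therefore at most $\gamma\bar\Phi(z)/2$, since $1.19\times5.36\times0.074<1/2$.

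By the definitions of $z$, $z_1$ and $\gamma$, we have $(r+\sqrt q)/2=1-\gamma\bar\Phi(z)/2$. It follows that

$$\rho\le\frac{2(1-q/r^2)}{r+\sqrt q}=\frac{2(r-\sqrt q)}{r^2}.$$

Using $2r-1\le r^2$, we conclude that

$$p=p_S(1-\rho)\ge(2r-1)(1-\rho)\ge2r-1-r^2\rho\ge2\sqrt q-1.$$

*Step 3: every $j\in A$ has $\chi_j>3\eta$.* Put $\pi_j=\bar\Phi((a_j+\eta)/\sigma_j)$ and $u=\prod_{j\in A}(1-\pi_j)$. Adding the members of $A$ to $A^c$ one at a time, Lemma 4 gives

$$q\le u\,q_{A^c}.\tag{7}$$

In particular, $\sum_{j\in A}\pi_j\le-\log q<0.011$.

We claim that $p_A\ge u$. Order $A$ by increasing slope, and let $S$ be the set of predecessors of $j$. By induction, $p_S\ge\Phi(z)$. Take $m=1/s_j$. For $l\in S$, we have $a_l\ge z^2/s_l>m$ and $C_{ll}\le1+v_l$. So (5) gives

$$\mathrm P(D_l>a_l-m)\le\bar\Phi\Big(\frac{a_l-m-s_l/2}{\sigma_l}\Big)\le4\pi_l.$$

These probabilities sum to less than $1/2$. Thus Lemma 3 applies with $\omega=\eta(1+z\chi_j)$, and $\omega\le0.01a_j$ because $\chi_j\le a_j/\sigma_j$. Furthermore,

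$$0.99\chi_j-\omega-s_j/2\ge0.926\chi_j-1.76\eta>\eta.$$

By (6), $\mathrm P(D_j>a_j\mid E_S)\le\pi_j$, which proves the claim.

Finally, Proposition 2 gives $p_{A^c}\ge q_{A^c}$. By (7),

$$p\ge p_A+p_{A^c}-1\ge u+q_{A^c}-1\ge2\sqrt{u\,q_{A^c}}-1\ge2\sqrt q-1.\qquad∎$$

The last display explains the form of the bound. The competitors split into two groups, and correlation does no harm within either group. The whole loss comes from making defeats by the two groups disjoint, and it is at most $q-(2\sqrt q-1)=(1-\sqrt q)^2$. We do not know how far the condition $q\ge0.99$ can be relaxed. Below that level, Proposition 1 gives $p\ge2q-1$.

## 6 EQUAL VARIANCES

When all variances are equal, the exact threshold can be identified. Define

$$Q(a,c)=\int_{-c}^\infty\phi(t)\Phi(t+a)\,dt,\qquad a(c)=\sqrt2\,\nu(\sqrt2c),\qquad q_\star=\sup_{c>0}Q(a(c),c).$$

Numerically, $q_\star\approx0.653$. The proof uses only the lower bound $q_\star\ge Q(a(\frac12),\frac12)\approx0.6531$.

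**Theorem 3** Suppose that $v_j=1$ for all $j$. If $q\ge q_\star$, then $p\ge q$. For each $q\in(1/2,q_\star)$, some such configuration has $1/2<p<q$.

*Proof.* The second claim is shown in Example 2. By raising all $a_j$ slightly and taking a limit, it suffices to prove the first for $q>q_\star$. Suppose it fails, and apply Lemma 2. Write $a=a_j$, and define $c>0$ by $a(c)=a$. Then

$$y:=a/\sqrt2=\nu(\sqrt2c)\ge\Phi^{-1}(q)>0.39.$$

Let $M$ be distributed as $\max_{l\in S}(X_l-a_l)$ under independence.

*Step 1: $\mathrm EM\ge-c$.* By (2) and (F1),

$$-x/\Lambda\le\mathrm E\max_{l\in S}(D_l-a_l)\le\mathrm EM.$$

It therefore suffices to rule out $x>\Lambda c$. Suppose that this holds. If $\Lambda\ge\sqrt2$, then (4) and (1) give the contradiction

$$ac<xh(f)\le\sqrt2c\,\nu(\sqrt2c)=ac.$$

If $\Lambda<\sqrt2$, put $\ell=\Lambda/\sqrt2$, $y'=y/w\ge y$ and $u=\sqrt2c-y'$. Lemma 2 gives $\kappa b\le\ell y'$. Hence $f>\ell u$, and

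$$y'\le\ell h(f)<\ell h(\ell u).$$

The function $th(t)$ is maximized at the root $t_1$ of $t(t+h(t))=1$, and $t_1>0.8$. If $u\le t_1$, then $\ell h(\ell u)$ increases in $\ell\in(0,1]$. So $y'<h(\sqrt2c-y')$, that is, $y'<y$. If $u>t_1$, then $y'<t_1h(t_1)/u<h(0.8)<0.37$. Both conclusions are impossible.

*Step 2: a bound on $q$.* Let $\psi(t)=\phi(t)\Phi(t+a)$ and $\xi=M-\mathrm EM$. By Step 1,

$$q=\mathrm EQ(a,-M)\le\mathrm EQ(a,c-\xi)=Q(a,c)+\mathrm ER(\xi),$$

where $R(0)=0$ and $R'(u)=\psi(-c)-\psi(u-c)$. The function $\psi$ is strictly log-concave, increases on $(-\infty,0]$, and vanishes at infinity. Thus $R\le0$ on $(-\infty,0]$. On $(0,\infty)$, the derivative $R'$ changes sign once, from negative to positive, at some $u_1$.

By (F3), $G(u)=\Phi^{-1}(\mathrm P(\xi\le u))$ is concave. A union bound gives $\liminf_{u\to\infty}G(u)/u\ge1$, so $G'\ge1$ everywhere. Jensen's inequality for the convex function $G^{-1}$ gives $G(0)\ge0$, as in Kwapień (1994). Consequently, $\varrho(u)=\bar\Phi(G(u))/\bar\Phi(u)$ is nonincreasing and at most $1$ on $[0,\infty)$. Hence

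$$\mathrm ER(\xi)\le\int_0^\infty R'(u)\varrho(u)\bar\Phi(u)\,du\le\varrho(u_1)\int_0^\infty R'(u)\bar\Phi(u)\,du=\varrho(u_1)\big(T(a,c)-Q(a,c)\big),$$

where

$$T(a,c)=\phi(0)\psi(-c)+\int_0^\infty\psi(u-c)\Phi(u)\,du.$$

We conclude that $q\le\max\{Q(a,c),T(a,c)\}$.

*Step 3: $T(a(c),c)\le q_\star$.* For $c\ge1/2$, we have $\psi(u-c)\ge\psi(-c)e^{u/2}\phi(u)/\phi(0)$ on $u\ge0$. Integration by parts gives

$$2\pi\int_0^\infty\Big(1+\frac u2+\frac{u^2}8\Big)\phi(u)\bar\Phi(u)\,du=\frac{9\pi}{32}+\frac{(\sqrt2-1)\sqrt\pi}4-\frac1{16}>1.$$

Together, these show that $T\le Q$.

Now let $c\le1/2$. The function $T$ increases in $a$. For $a\ge1$, it also increases in $c$, since

$$\partial_cT\ge\psi(-c)\{\tfrac12-\phi(0)(c+h(a-c))\}>0.$$

So on an interval $(c_1,c_2]$, we have $T(a(c),c)\le T(\bar a,c_2)$ for any $\bar a\ge a(c_1)$. Table 1 covers $(0,1/2]$, and every value of $T$ in it is below $0.652<q_\star$. Hence $q\le q_\star$, a contradiction. ∎

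Table 1: Values of $T$ by quadrature. Each $c_1$ is the preceding $c_2$, starting from $0$.

| $c_2$ | 0.365 | 0.39 | 0.41 | 0.43 | 0.45 | 0.475 | 0.5 |
|---|---|---|---|---|---|---|---|
| $\bar a$ | $\infty$ | 2.22 | 2.02 | 1.88 | 1.75 | 1.64 | 1.51 |
| $T(\bar a,c_2)$ | 0.6512 | 0.6505 | 0.6511 | 0.6516 | 0.6510 | 0.6510 | 0.6480 |

## 7 EXTREMAL EXAMPLES

**Example 1** (Sharpness of Theorem 2) Take $X_1=\sigma Z$, $X_2=Z/\sigma$, $a_1=\sigma c$ and $a_2=c$, with $c>0$. The three conditional means are then affine in one scalar parameter and all move in the same direction. As $\sigma\to\infty$,

$$q\to\Phi(c)^2,\qquad p=2\Phi\Big(\frac{c\sigma}{\sigma-1}\Big)-1\to2\Phi(c)-1.$$

Adjusting $c$ with $\sigma$ holds $q$ at any prescribed value in $(1/4,1)$. Solution 0 loses to one competitor when the parameter is small and to the other when it is large, but never to both.

**Example 2** (Sharpness of Theorems 1 and 3) Let competitor 1 have gap $a$, variance $v=\sigma^2$ and covariance $\beta$ with $Z$. For now, let competitor 2 be deterministic with gap $c>0$. Then

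$$p(\beta)=\int_{-c}^\infty\phi(t)\,\Phi\Big(\frac{a+(1-\beta)t}{\sqrt{v-\beta^2}}\Big)dt,\qquad p'(0)=-\frac1\sigma\int_{-c}^\infty t\,\phi(t)\phi\Big(\frac{a+t}\sigma\Big)dt,$$

and $q=p(0)$. The last integral is a positive multiple of the mean of $N(-a/(1+v),\,v/(1+v))$ truncated to $[-c,\infty)$. It follows that $p'(0)<0$ if and only if

$$\frac a{\sqrt{v(1+v)}}<\nu\big(c\sqrt{1+1/v}\big).\tag{8}$$

When (8) holds and $q>1/2$, a small $\beta>0$ gives $1/2<p<q$.

This strict inequality persists if competitor 2 is given a small independent variance. It also persists if competitor 2 is replaced by a large number $J$ of independent unit-variance competitors with gap $c+\sqrt{2\log J}$, because $\max_l(X_l-a_l)$ over these competitors tends to $-c$ in probability. In both cases, a small change in $a$ restores the prescribed $q$.

For $v=1$, condition (8) reads $a<a(c)$. Choose $c$ nearly optimal in the definition of $q_\star$, and then lower $a$ from $a(c)$. This reaches every $q\in(1/2,q_\star)$ and completes the proof of Theorem 3.

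For Theorem 1, fix $\epsilon\in(0,1/2)$ and let $\alpha=1-q\to0$, with $z=\Phi^{-1}(q)$. Set $\sigma=(1+3\epsilon)/\alpha$ and $\bar\Phi(c)=(1-\epsilon)\alpha$, and choose $a$ to attain $q$. Then $\epsilon\alpha\le\bar\Phi(a/\sqrt{1+v})\le\alpha$, so $a/\sqrt{1+v}\sim z$. The left side of (8) is asymptotic to $z\alpha/(1+3\epsilon)$, and the right side to $(1-\epsilon)z\alpha$. Thus (8) eventually holds, and $\limsup(1-q)\sigma^*(q)\le1+3\epsilon$. Letting $\epsilon\to0$ completes the proof of Theorem 1.

**Example 3** (Low posterior probabilities) When no solution has a majority, the relative loss is unbounded even for equal variances. Let $X_j=(Z+W_j)/\sqrt2$ with independent standard normal $W_j$. Choose a common gap $a$ so that $p=1/k$. By symmetry, every solution is then the best with probability $1/k$.

Put $L=\sqrt{2\log k}$. For fixed $\epsilon>0$, the probability that $\max_jW_j\le(1+\epsilon)L$ tends to one. The probability that $\max_jW_j\le(1-\epsilon)L$ decays faster than any power of $k$. So $p=1/k$ forces $(L/\sqrt2-a)/(1-1/\sqrt2)\sim L$, that is, $a\sim(\sqrt2-1)L$. The same two estimates give $q=k^{-(2-\sqrt2)^2+o(1)}$. Positive correlation thus lowers the posterior probability of the MPB from about $k^{-0.343}$ to $1/k$, the smallest value it can take.
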